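\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{A Short Convergence Proof for the\\Temperature Scaling Attack in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A federated model can keep its accuracy while its confidence scores are being corrupted. Lee et al.\ demonstrate this with the \emph{Temperature Scaling Attack (TSA)}. Their main theorem states that attacked training obeys the usual non-convex convergence bound, up to one residual term. We give a short, self-contained proof. We compare every client with exact gradient descent on the global objective, restarted at each round. One error decomposition and the triangle inequality then show that a round equals this reference run plus an error whose mean and second moment are bounded by constants. No squared drift recursion, gradient-dependent drift term, or curvature bound for the temperature-scaled loss is needed. The proof keeps the original leading constant, makes the other constants explicit, and uses a weaker step-size condition. One constant depends on the client weights, and we show that it must.
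\end{abstract}

\section{Introduction}
\label{sec:intro}

Many deployed classifiers decide whether to act or to defer by reading their own confidence. In federated learning (FL)~\cite{mcmahan}, that confidence is shaped by clients whom the server cannot inspect. Lee et al.~\cite{lee} show that such clients can bias it by training at a modified softmax temperature $\tau$ and rescaling their learning rate $\eta$ in proportion. Their Theorem~1 explains why optimization survives: the average squared gradient norm satisfies the benign bound plus a term $O(\rho^2)$, where $\rho$ measures the effect of temperature on the rescaled gradient.

The argument in~\cite{lee} is a sketch that defers its central estimate to standard local-SGD theory. That theory measures how far each client moves from the start of a round. However, this distance includes useful progress as well as error. Its bound therefore contains the very gradient norm that the theorem is meant to control, and this term must be carried through the later estimates and cancelled at the end.

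We avoid this by measuring distance from a reference point that makes the useful progress itself. The reference is the centralized gradient descent path that Wang et al.~\cite{wang19} used for deterministic convex problems. Our contributions are the following.

\noindent\textbf{A short and complete proof:} One identity controls client drift, bias, mini-batch noise and client sampling together. Appendix~\ref{app:proof} contains the whole proof and uses no result from the FL literature.

\noindent\textbf{The full theorem with explicit constants:} We allow arbitrary weights, client-specific temperatures and every sampling rule allowed in~\cite{lee}, with a step-size threshold that depends on none of them.

\noindent\textbf{The role of client weights:} We identify a dependence on the weights that the $O(\cdot)$ notation of~\cite{lee} leaves implicit, and prove that it cannot be removed.

\section{Background and Related Work}
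\label{sec:background}

\subsection{Non-Convex Analyses of Federated Averaging}

Without an attack, the rate we prove is known; see in particular Theorem~1 of Jhunjhunwala et al.~\cite{fedvarp}. Existing proofs commonly use one of two reference points.

(i) \textit{The start of the round.} The analyses in~\cite{scaffold,fednova,reddi,yang,fedvarp} expand the objective at the current global model and bound the squared distance of the local iterates from it. The sketch in~\cite{lee} follows this route, as does a recent analysis under weaker noise and heterogeneity assumptions~\cite{abc}.

(ii) \textit{The average of the clients.} Under full participation, one can track the average local iterate and bound the spread around it~\cite{yu}. This reference is random, and the resulting guarantee concerns the averaged iterates at all local steps. The theorem considered here concerns the server's iterates under client sampling.

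\subsection{Gradient Descent as a Reference}

The closest precedent for our method is Wang et al.~\cite{wang19}. They restart centralized gradient descent at each aggregation, bound its distance from the federated model, and transfer its progress. We borrow this plan. They assume convex Lipschitz losses, exact gradients and full participation, and they transfer progress through Lipschitz continuity of the loss. Glasgow et al.~\cite{glasgow} study the gap between the mean SGD iterate and the gradient descent iterate, which they call iterate bias.

Applying the triangle inequality in $L^2$ to a summed error equation is also a familiar device, for example in the numerical analysis of stochastic differential equations. Our contribution is to combine these ideas into a short proof for the stochastic non-convex case with client sampling.

\subsection{Biased Gradients and Unequal Weights}

A squared-bias error floor such as $O(\rho^2)$ is standard for biased SGD~\cite{ajalloeian}. Squared aggregation weights appear in the noise terms of earlier weighted FL bounds~\cite{fednova,fraboni}.

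\section{Threat Model}
\label{sec:threat}

\noindent\textbf{Goals and Capability.} As in~\cite{lee}, a malicious client picks its own temperature and learning rate in order to shift the confidence of the global model. Benign clients use temperature $1$.

\noindent\textbf{Assumptions.} The server and the benign clients follow the protocol. The convergence bound needs no limit on the number of attackers.

\section{Convergence under Temperature Scaling}
\label{sec:design}

\subsection{Rationale}

A client departs from exact gradient descent for three reasons. The first is \emph{heterogeneity}, which cancels in the weighted average over clients when it is evaluated on the common reference path. The second is \emph{gradient noise}, which has mean zero. The third is a \emph{remainder}, made up of the temperature residual and a small multiple of the client's earlier error.

Only the remainder can bias the server's update. The other two act directly only through its second moment, which enters the objective with an extra factor of the step size. None of the three grows with the global gradient.

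\subsection{Overall Workflow}
\label{sec:workflow}

For a sample $\xi=(x,y)$ with logits $\mathbf z(\theta;x)$, let $\mathbf p_\tau=\mathrm{softmax}(\mathbf z/\tau)$ and $\ell_\tau(\theta;\xi)=-\log(\mathbf p_\tau)_y$. There are $K$ clients with data distributions $\mathcal D_k$ and weights $p_k\ge0$ summing to one. The objectives are
\[
f_k(\theta)=\Ex_{\xi\sim\mathcal D_k}\ell_1(\theta;\xi),
\qquad F=\sum_k p_kf_k .
\]
Training starts from a fixed $\theta_0$. In round $t$, client $k$ sets $\theta_{k,t,0}=\theta_t$ and takes $E$ steps
\[
\theta_{k,t,e+1}=\theta_{k,t,e}-\eta_k\nabla\ell_{\tau_k}(\theta_{k,t,e};\xi_{k,t,e}),
\]
with $\xi_{k,t,e}\sim\mathcal D_k$. We define these iterates for unselected clients too. The server selects $M\le K$ clients and sets
\[
\theta_{t+1}=\theta_t+\mathcal A_t[\{\theta_{k,t,E}-\theta_t\}],
\]
where $\mathcal A_t[\{\mathbf v_k\}]=\sum_k a_{k,t}\mathbf v_k$ has random coefficients. As usual, all samples $\xi_{k,t,e}$ and all maps $\mathcal A_t$ are mutually independent.

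The sampling conditions are those of~\cite{lee}. There is a constant $c_s$ such that, for fixed vectors $\mathbf v_k$ with $\bar{\mathbf v}=\sum_kp_k\mathbf v_k$,
\begin{equation}
\label{eq:sampling}
\begin{aligned}
\Ex\,\mathcal A_t[\{\mathbf v_k\}]&=\bar{\mathbf v},\\
\Ex\|\mathcal A_t[\{\mathbf v_k\}]-\bar{\mathbf v}\|^2
&\le\frac{c_s}{M}\sum_kp_k\|\mathbf v_k-\bar{\mathbf v}\|^2 .
\end{aligned}
\end{equation}

\subsection{Theoretical Convergence Analysis}
\label{sec:theory}

The remaining hypotheses also come from~\cite{lee}. They hold for all $k$ and $\theta$.

\begin{assumption}[Smoothness]
\label{ass:smooth}
$\nabla f_k$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Gradient noise]
\label{ass:noise}
For $\xi\sim\mathcal D_k$, the vector $\mathbf g_k(\theta;\xi)=\nabla\ell_1(\theta;\xi)$ has mean $\nabla f_k(\theta)$, and $\Ex\|\mathbf g_k(\theta;\xi)-\nabla f_k(\theta)\|^2\le\sigma^2$.
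\end{assumption}

\begin{assumption}[Heterogeneity]
\label{ass:hetero}
\[
\sum_kp_k\|\nabla f_k(\theta)-\nabla F(\theta)\|^2\le\Gamma^2 .
\]
\end{assumption}

\begin{assumption}[Coupling]
\label{ass:beta}
$\eta_k=\beta\tau_k$ for a common $\beta>0$.
\end{assumption}

\noindent\textit{The coupled step:} Let $\mathbf J$ be the Jacobian of $\mathbf z$ in $\theta$, and let $\mathbf e_y$ be the one-hot label. The chain rule gives $\tau\nabla\ell_\tau=\mathbf J^\top(\mathbf p_\tau-\mathbf e_y)$. With $\mathbf r_\tau=\mathbf J^\top(\mathbf p_\tau-\mathbf p_1)$, we obtain the identity observed in~\cite{lee},
\begin{equation}
\label{eq:step}
\eta_k\nabla\ell_{\tau_k}=\beta(\mathbf g_k+\mathbf r_{\tau_k}).
\end{equation}
The last hypothesis bounds this residual for all $k$ and $\theta$:
\begin{equation}
\label{eq:residual}
\Ex_{\xi\sim\mathcal D_k}\|\mathbf r_{\tau_k}(\theta;\xi)\|^2\le\rho_k^2,
\qquad \sum_kp_k\rho_k^2\le\rho^2 .
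\end{equation}
Averaging over a mini-batch preserves Assumption~\ref{ass:noise}, \eqref{eq:step} and \eqref{eq:residual}, so $\xi$ may also denote a batch.

\begin{theorem}[Explicit form of Theorem~1 of Lee et al.]
\label{thm:main}
Let Assumptions~\ref{ass:smooth}--\ref{ass:beta}, \eqref{eq:sampling} and \eqref{eq:residual} hold. Let $F^\star=\inf F>-\infty$ and $\beta LE\le1/10$, and put $\kappa=M\sum_kp_k^2$. For every $T\ge1$,
\begin{equation}
\label{eq:main}
\begin{aligned}
&\frac1T\sum_{t=0}^{T-1}\Ex\|\nabla F(\theta_t)\|^2\\
&\quad\le\frac{2(F(\theta_0)-F^\star)}{\beta ET}
+\Bigl(12+\frac{c_s}{M}\Bigr)\rho^2\\
&\qquad+\frac{\beta L}{M}\Bigl(2\kappa\sigma^2+4c_s(\sigma^2+E\Gamma^2)\Bigr)\\
&\qquad+12\beta^2L^2E^2\Bigl(\Gamma^2+\frac{\sigma^2}{E}\Bigr).
\end{aligned}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:proof}. The first term of \eqref{eq:main} is exactly that of~\cite{lee}. The other three are
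\begin{equation}
\label{eq:original}
\begin{aligned}
&O(\rho^2)+O\Bigl(\frac{\beta L(\sigma^2+E\Gamma^2)}{M}\Bigr)\\
&\qquad+O\bigl(\beta^2L^2E^2(\Gamma^2+\sigma^2)\bigr),
\end{aligned}
\end{equation}
as stated there, and we gain a factor $E$ on the final $\sigma^2$. The implied constants depend only on $c_s$ and on the weights, since $\kappa\le K\sum_kp_k^2$. Equal weights give $\kappa\le1$.

The stability condition of~\cite{lee} is
\begin{equation}
\label{eq:old}
\beta E\max\Bigl\{L,\ \frac{\bar G^2}{2\tau_{\min}}+\bar H\Bigr\}\le c_0
\end{equation}
for a sufficiently small $c_0$. Here $\bar G$ and $\bar H$ bound the first and second derivatives of the logits, and $\tau_{\min}\le\min_k\tau_k$. For any $c_0\le1/10$, it implies our condition.

\section{Evaluation}
\label{sec:eval}

\subsection{Comparison with Existing Proofs}

\noindent\textbf{Drift.} Proofs anchored at the start of the round need an estimate of the form
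\[
\begin{aligned}
&\sum_kp_k\Ex\|\theta_{k,t,e}-\theta_t\|^2\\
&\quad=O\bigl(\beta^2E^2(\Ex\|\nabla F(\theta_t)\|^2+\Gamma^2+\sigma^2+\rho^2)\bigr),
\end{aligned}
\]
with $\rho=0$ in the benign case. It is obtained by unrolling or summing a recursion for squared distances, and \cite{lee} invokes it without proof. Its replacement here is the one-line induction \eqref{eq:induction}, whose bound contains no gradient.

\noindent\textbf{Bias and variance.} The usual route estimates the mean update, the mini-batch noise and the sampling error separately, substitutes the drift bound, and absorbs the resulting gradient terms. Here both moments of the server's error are read from the identity that bounded the drift. Neither bound contains a gradient, so the step-size threshold does not involve $c_s$.

\noindent\textbf{Temperature.} The residual is one summand in one triangle inequality. It may be biased and arbitrarily correlated with the gradient noise. The Hessian estimates behind \eqref{eq:old} are not used.

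\subsection{Sensitivity to Client Weights}

The sketch in~\cite{lee} takes aggregation to reduce the variance of independent client noise by a factor $O(1/M)$. That factor is $\Ex\sum_ka_{k,t}^2$, which is at least $\kappa/M$ because $\Ex a_{k,t}=p_k$. Thus $\kappa=O(1)$ whenever this reduction holds. Condition \eqref{eq:sampling} alone does not guarantee it, and no proof can make the constants in \eqref{eq:original} uniform over all weights.

\begin{proposition}[Dependence on weights is necessary]
\label{prop:weights}
For every $M\ge2$ there is a cross-entropy instance satisfying Assumptions~\ref{ass:smooth}--\ref{ass:beta}, \eqref{eq:sampling} and \eqref{eq:residual} with $E=1$, $L=1/4$, $\sigma=1/2$ and $c_s=\Gamma=\rho=0$, such that for $0<\beta\le1/2$,
\[
\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\Ex\|\nabla F(\theta_t)\|^2\ge\frac{\beta}{512}.
\]
\end{proposition}

The instance, given in Appendix~\ref{app:weights}, has $\bar G=\tau_{\min}=1$ and $\bar H=0$. Hence $\beta=1/M$ satisfies \eqref{eq:old} for large $M$. The lower bound is then of order $1/M$, whereas \eqref{eq:original} with uniform constants would be $O(1/M^2)$. The proof of Theorem~\ref{thm:main} does not use this proposition.

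\section{Discussion}
\label{sec:discussion}

\noindent\textbf{Other Perturbations.} Softmax enters only through \eqref{eq:step}. The theorem therefore holds for any modification of the local gradients that satisfies \eqref{eq:residual}.

\noindent\textbf{Limitations.} Like the original theorem, the result covers local SGD with unbiased aggregation. It does not cover robust aggregation or adaptive optimizers, and it does not quantify miscalibration. We have not optimized the numerical constants.

\section{Conclusion}
\label{sec:conclusion}

A round of coupled temperature-scaled training is $E$ steps of exact gradient descent followed by an error with uniformly bounded mean and second moment. The convergence theorem for TSA follows from this fact and the descent inequality for smooth functions.

\section*{Ethics Considerations}

This paper analyzes an attack that is already public. It adds no attack capability and involves no data or deployed systems.

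\appendix
\section*{Theoretical Details}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

Put $\gamma=\beta E$, $h=\gamma L\le1/10$, $\nu=\sigma/\sqrt E$, and
\[
D=\frac{\Gamma+\nu+\rho}{1-h},
\qquad
B=\rho+hD=\frac{\rho+h\Gamma+h\nu}{1-h},
\]
so that $\Gamma+\nu+B=D$.

Fix a round $t$, condition on $\theta_t$, and drop $t$ from the local iterates and samples. For a family $\mathbf X=(\mathbf X_k)_k$ of random vectors, write
\[
\bar{\mathbf X}=\sum_kp_k\mathbf X_k,
\qquad
\|\mathbf X\|_*^2=\Ex\sum_kp_k\|\mathbf X_k\|^2 .
\]
As an $L^2$ norm, $\|\cdot\|_*$ obeys the triangle inequality. Jensen's inequality gives $\|\Ex\bar{\mathbf X}\|^2\le\Ex\|\bar{\mathbf X}\|^2\le\|\mathbf X\|_*^2$.

\paragraph{Client error}
Define the deterministic path
\[
\mathbf u_0=\theta_t,\qquad \mathbf u_{e+1}=\mathbf u_e-\beta\nabla F(\mathbf u_e),
\]
and let $\boldsymbol\delta_{k,e}=(\mathbf u_e-\theta_{k,e})/\gamma$ for $0\le e\le E$. Summing \eqref{eq:step} gives $\boldsymbol\delta_e=\mathbf H_e+\mathbf N_e+\mathbf R_e$, where
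\begin{align*}
\mathbf H_{k,e}&=\frac1E\sum_{j<e}\bigl[\nabla f_k(\mathbf u_j)-\nabla F(\mathbf u_j)\bigr],\\
\mathbf N_{k,e}&=\frac1E\sum_{j<e}\bigl[\mathbf g_k(\theta_{k,j};\xi_{k,j})-\nabla f_k(\theta_{k,j})\bigr],\\
\mathbf R_{k,e}&=\frac1E\sum_{j<e}\bigl[\nabla f_k(\theta_{k,j})-\nabla f_k(\mathbf u_j)
+\mathbf r_{\tau_k}(\theta_{k,j};\xi_{k,j})\bigr].
\end{align*}
We have $\bar{\mathbf H}_e=0$ by the definition of $F$, and $\|\mathbf H_e\|_*\le\Gamma$ by Assumption~\ref{ass:hetero}. The summands of $\mathbf N_{k,e}$ are martingale differences in $j$ and independent across $k$, so they are pairwise orthogonal in $L^2$. By Assumption~\ref{ass:noise},
\[
\Ex\bar{\mathbf N}_e=0,\qquad
\|\mathbf N_e\|_*\le\nu,\qquad
\Ex\|\bar{\mathbf N}_e\|^2\le\frac{\kappa\nu^2}{M}.
\]
Suppose $\|\boldsymbol\delta_j\|_*\le D$ for all $j<e$. By Assumption~\ref{ass:smooth} and \eqref{eq:residual}, each summand of $\mathbf R_e$ has norm at most $L\gamma D+\rho=B$. Hence
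\begin{equation}
\label{eq:induction}
\|\mathbf R_e\|_*\le B,
\qquad
\|\boldsymbol\delta_e\|_*\le\Gamma+\nu+B=D .
\end{equation}
Since $\boldsymbol\delta_0=0$, induction gives \eqref{eq:induction} for all $e\le E$.

\paragraph{Server error}
Write $\theta_{t+1}=\mathbf u_E-\gamma\mathbf w$. Given the local trajectories, \eqref{eq:sampling} says that $\mathbf w$ has mean $\bar{\boldsymbol\delta}_E=\bar{\mathbf N}_E+\bar{\mathbf R}_E$ and variance at most
\[
\frac{c_s}{M}\sum_kp_k\|\boldsymbol\delta_{k,E}-\bar{\boldsymbol\delta}_E\|^2
\le\frac{c_s}{M}\sum_kp_k\|\boldsymbol\delta_{k,E}\|^2 .
\]
Averaging over the trajectories yields
\begin{equation}
\label{eq:moments}
\|\Ex\mathbf w\|\le B,
\qquad
\Ex\|\mathbf w\|^2\le2B^2+\frac{2\kappa\nu^2+c_sD^2}{M}.
\end{equation}

\paragraph{Descent}
Since $\nabla F$ is $L$-Lipschitz,
\begin{equation}
\label{eq:descent}
F(\mathbf u+\mathbf v)\le F(\mathbf u)+\langle\nabla F(\mathbf u),\mathbf v\rangle+\tfrac L2\|\mathbf v\|^2 .
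\end{equation}
Let $G_e=\|\nabla F(\mathbf u_e)\|$. Then $|G_{e+1}-G_e|\le\beta LG_e$, so for $e\le E$,
\[
\tfrac9{10}G_0\le(1-h)G_0\le G_e\le\exp(h)G_0\le\tfrac{10}9G_0 .
\]
By \eqref{eq:descent}, each reference step lowers $F$ by at least $\beta(1-\beta L/2)G_e^2\ge\frac34\beta G_0^2$. Applying \eqref{eq:descent} once more, at the deterministic point $\mathbf u_E$, gives
\[
\frac{\Ex F(\theta_{t+1})-F(\theta_t)}{\gamma}
\le-\tfrac34G_0^2+\tfrac{10}9G_0\|\Ex\mathbf w\|+\tfrac h2\Ex\|\mathbf w\|^2 .
\]
Insert \eqref{eq:moments}, and use $\frac{10}9G_0B\le\frac14G_0^2+\frac{100}{81}B^2$ and $\frac{100}{81}+h\le\frac32$. This gives
\[
\begin{aligned}
\|\nabla F(\theta_t)\|^2\le{}&\frac2\gamma\bigl(F(\theta_t)-\Ex F(\theta_{t+1})\bigr)\\
&+3B^2+\frac hM\bigl(2\kappa\nu^2+c_sD^2\bigr).
\end{aligned}
\]
Now take full expectations, which are finite by induction on $t$ because $F\ge F^\star$. Averaging over $t<T$, the first term on the right telescopes to at most $2(F(\theta_0)-F^\star)/(\gamma T)$. Finally, Cauchy--Schwarz and $3/(1-h)^2\le4$ give
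\[
B^2\le4(\rho^2+h^2\Gamma^2+h^2\nu^2),
\qquad
D^2\le4(\Gamma^2+\nu^2+\rho^2).
\]
Substituting $h=\beta LE$ and $\nu^2=\sigma^2/E$, and using $4h\le1$ in the coefficient of $\rho^2$, proves \eqref{eq:main}. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:weights}}
\label{app:weights}

Take $K=M$, full participation with $a_{k,t}=p_k$, and any positive weights with $p_1=1/2$. Every client has $\tau_k=1$, logits $(\theta,0)$ with $\theta\in\mathbb R$, and a uniformly random binary label. Then
\[
f_k=F=\log\bigl(2\cosh\tfrac\theta2\bigr),\qquad
F'=\tfrac12\tanh\tfrac\theta2,
\]
and $F''=\frac14-(F')^2$. Each stochastic gradient is $F'\pm\frac12$ with a fair sign, so the hypotheses hold with the stated constants.

With $E=1$, a round is $\theta_{t+1}=\theta_t-\beta v_t$, where $|v_t|\le1$. Given $\theta_t$, the variable $v_t$ has mean $F'(\theta_t)$ and variance $\frac14\sum_kp_k^2\ge\frac1{16}$. Since $|(\log F'')'|=2|F'|\le1$ and $\beta\le\frac12$, we have $F''\ge\frac12F''(\theta_t)$ between $\theta_t$ and $\theta_{t+1}$. Taylor's theorem gives
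\[
\begin{aligned}
\Ex[F(\theta_{t+1})\mid\theta_t]-F(\theta_t)
&\ge-\beta F'(\theta_t)^2+\frac{\beta^2}{64}F''(\theta_t)\\
&\ge-2\beta F'(\theta_t)^2+\frac{\beta^2}{256}.
\end{aligned}
\]
Summing over rounds,
\[
\frac1T\sum_{t<T}\Ex F'(\theta_t)^2
\ge\frac\beta{512}-\frac{\Ex F(\theta_T)-F(\theta_0)}{2\beta T}.
\]
Because $\theta F'(\theta)\ge0$, we have $\Ex\theta_T^2\le\theta_0^2+\beta^2T$. Together with $0\le F(\theta)\le\log2+|\theta|/2$, this gives $\Ex F(\theta_T)=O(\sqrt T)$, so the last fraction tends to zero. \hfill$\square$

\end{document}
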